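# Optimal Transport from a Single Slice: the Sharp Dimension Threshold for min-SWGG on Gaussian Clouds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The min-SWGG proxy matches two clouds of $n$ points in $\mathbb R^d$ by sorting them along the best direction. It lies between the Wasserstein distance (WD) and the projected Wasserstein distance (PWD), and it is known to equal WD for generic clouds when $d\ge 2n-1$. We determine its behavior on independent isotropic Gaussian clouds. Equality with WD has a sharp threshold at
$$d=n-(1+o(1))\,\frac{n}{2\log_2 n}.$$
At the same threshold, the proportion of matchings reachable by sorting jumps from $0$ to $1$. When $d/n\to\alpha\in(0,1]$, min-SWGG closes asymptotically a fraction $\sqrt\alpha$ of the gap between the squares of PWD and WD.

## 1 Introduction

For two clouds of $n$ points, Monge's transport problem asks for the cheapest of $n!$ matchings. On a line, sorting solves it. In higher dimension one can still sort along a direction, and it is natural to ask how much is lost.

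**Projection-based transport plans.** Rowland et al. [1] average the cost of the sorted matching over all directions, which defines PWD. Mahey, Chapel, Gasso, Bonet and Courty [2] minimize this cost, which defines min-SWGG. Their Proposition 3.2 states
$$W_2^2\le \text{min-SWGG}_2^2\le \mathrm{PWD}_2^2,\tag{1}$$
with equality on the left when $d>2n$. Nonlinear projections are studied in [3, 4].

**Exactness of a single slice.** Tanguy, Chapel and Delon [5, Proposition 11] give a rigorous treatment of ties and prove equality for $d\ge 2n-1$ in general position. Both [2] and [5] rely on Cover's theorem [6], by which every ordering of the $2n$ points is then induced by a direction. This argument does not say when equality fails, or where min-SWGG then lies in (1). The authors of [2] explore the effect of the dimension numerically on isotropic Gaussian clouds. They also ask how the reachable matchings compare with the Birkhoff polytope.

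**Contributions.** We answer these questions for that Gaussian model.

i) We lower the sufficient dimension to $n-(1-\varepsilon)n/(2\log_2n)$, which is less than the size of one cloud.

ii) We prove that equality fails for all $2\le d\le n-(1+\varepsilon)n/(2\log_2n)$.

iii) We show that the proportion of reachable vertices of the Birkhoff polytope has the same threshold.

iv) We find the limiting position of min-SWGG in (1) when $d$ is proportional to $n$.

These statements hold with high probability. They are not worst-case statements.

**Outline.** Section 2 fixes the model, Section 3 states the theorems, and Section 4 presents the tools. Proofs are in the appendices.

**Notations.** We write $L=\log n$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. The standard Gaussian measure is $\gamma$, and $\omega$ is the uniform probability on the unit sphere. A set is $\tau$-separated if its pairwise distances exceed $\tau$. Throughout, $n$ is large, and "w.h.p." means with probability tending to $1$. Constants $c,C>0$ may depend on fixed parameters but not on $n$ or $d$.

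## 2 Background on Sliced Matchings

Let $x_1,\dots,x_n,y_1,\dots,y_n$ be independent $\mathcal N(0,I_d)$ vectors, forming the rows of matrices $X$ and $Y$. The cost of a permutation $\pi$ is
$$\frac1n\sum_i|x_i-y_{\pi(i)}|^2=\frac{\|X\|_F^2+\|Y\|_F^2}{n}-\frac2n\Gamma(\pi),\qquad \Gamma(\pi)=\sum_i\langle x_i,y_{\pi(i)}\rangle.\tag{2}$$
Its minimum is $W_2^2$, attained at an almost surely unique $\pi^*$. Let $\pi_\theta$ match points of equal rank along $\theta$. The minimum and the $\omega$-average of the cost of $\pi_\theta$ are $\text{min-SWGG}_2^2$ and $\mathrm{PWD}_2^2$.

**Definition 2.1 (Sliced matchings).** Let $\mathcal M$ be the set of permutations $\pi$ for which some $\theta\ne0$ satisfies
$$\langle x_i-x_j,\theta\rangle\,\langle y_{\pi(i)}-y_{\pi(j)},\theta\rangle>0\qquad\text{for all }i\ne j.$$
Define $\overline{\mathcal M}$ in the same way with $\ge0$.

However ties are broken, $\text{min-SWGG}_2^2$ lies between the least cost over $\overline{\mathcal M}$ and the least cost over $\mathcal M$. Our results therefore hold for every tie-breaking rule.

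## 3 Exactness and accuracy of min-SWGG

**Theorem 3.1 (Sharp threshold).** Fix $\varepsilon\in(0,1)$ and let $d=d(n)$.

1. If $d\ge n-(1-\varepsilon)\dfrac{n}{2\log_2n}$, then w.h.p. $\pi^*\in\mathcal M$, so that $\text{min-SWGG}_2^2=W_2^2$. Moreover $|\mathcal M|/n!\to1$ in probability.
2. If $2\le d\le n-(1+\varepsilon)\dfrac{n}{2\log_2n}$, then w.h.p. $\pi^*\notin\overline{\mathcal M}$, so that $\text{min-SWGG}_2^2>W_2^2$. Moreover $|\overline{\mathcal M}|/n!\to0$ in probability.

**Theorem 3.2 (Square-root law).** If $d/n\to\alpha\in(0,1]$, then
$$\frac{\mathrm{PWD}_2^2-\text{min-SWGG}_2^2}{\mathrm{PWD}_2^2-W_2^2}\longrightarrow\sqrt\alpha\qquad\text{in probability.}$$
The denominator is $(2+o(1))\sqrt{2d\log n}$ w.h.p.

Both theorems are proved in Appendix B.

**Remark 3.3 (Other Gaussian clouds).** Translating or positively rescaling one cloud preserves every $\pi_\theta$ and multiplies all cost differences by one positive factor. The theorems thus hold for $\mathcal N(m_1,\sigma_1^2I_d)$ and $\mathcal N(m_2,\sigma_2^2I_d)$. By linear invariance, the statements on $|\mathcal M|$ and $|\overline{\mathcal M}|$ hold for any common invertible covariance.

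## 4 Sliced matchings as Lipschitz graphs

### 4.1 A change of coordinates

The vectors $s_i=(x_i+y_i)/\sqrt2$ and $t_i=(y_i-x_i)/\sqrt2$ are again independent standard Gaussians. Write $s_i(\theta)=\langle s_i,\theta\rangle$ and $t_i(\theta)=\langle t_i,\theta\rangle$. Then $\theta$ witnesses $\mathrm{id}\in\mathcal M$ exactly when
$$|t_i(\theta)-t_j(\theta)|<|s_i(\theta)-s_j(\theta)|\qquad(i\neq j).\tag{3}$$
It witnesses $\mathrm{id}\in\overline{\mathcal M}$ exactly when $t_i(\theta)=g(s_i(\theta))$ for all $i$, for some $1$-Lipschitz $g$.

Informally, the threshold arises as follows. A $1$-Lipschitz graph is at most $\sqrt2$ times longer than its base, and a zigzag attains this factor. Placing about $d$ points on a fine zigzag therefore gives about $2^{d/2}$ separated solutions $\theta$. Each further point is compatible with about a fraction $1/n$ of them. Solutions should survive as long as $n^{n-d}<2^{d/2}$.

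### 4.2 Conditioning on optimality

The optimal matching and the set $\mathcal M$ depend on the same data. By symmetry, the matched pairs $(x_i,y_{\pi^*(i)})_i$ have law
$$\mathbb Q=\mathbb P(\,\cdot\mid\pi^*=\mathrm{id})\le n!\,\mathbb P.$$
Events invariant under relabeling of the $y_i$ have the same probability under $\mathbb P$ and $\mathbb Q$.

**Lemma 4.1 (The law of the matched pairs).**

(a) Let $B\subset\{1,\dots,n\}$ and $f\ge0$. If $\mathbb E[f\mid(x_i,y_i)_{i\notin B}]\le p$, then $\mathbb E_{\mathbb Q}f\le n^{|B|}p$.

(b) If $d\ge cn$, then $\max_\pi\Gamma(\pi)=(1+o(1))n\sqrt{2dL}$ w.h.p.

(c) If $d\ge cn$ and the unit vector $\xi$ is a function of the pairs other than $(x_i,y_i)$, then $\mathbb E_{\mathbb Q}[\langle x_i,\xi\rangle^2+\langle y_i,\xi\rangle^2]=o(L)$, uniformly in $i$ and $\xi$.

### 4.3 Constructing and counting directions

**Proposition 4.2 (Many solutions).** Fix $0<b<\frac12\log2$. There are $\tau>0$ and a smooth $g$, with $|g|\le1$ and $\sup|g'|<1$, such that the following holds. Let $\ell=\lceil n/L^2\rceil$ and $n/2\le m\le\min(n,d)-2\ell$. Then w.h.p., under both $\mathbb P$ and $\mathbb Q$, there is a $\tau$-separated set of at least $e^{bm}$ vectors $\theta$ with $|\theta|<2$ such that
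$$t_i(\theta)=g(s_i(\theta))\quad(i\le m),\qquad s_1(\theta),\dots,s_m(\theta)\text{ are distinct.}$$

The proof amplifies a second moment bound by concentration, an idea of Frieze [7]. It also exploits nearly orthogonal solutions, as Subag [8] and Huang and Sellke [9] do for spin glasses.

For a finite set $\mathcal C$ in the ball of radius $2$, put
$$\Psi(\mathcal C)=\max_{v\in\mathbb R^d}\Big(\log\sum_{\theta\in\mathcal C}e^{\sqrt n\langle v,\theta\rangle}-\frac{\sqrt n}2|v|^2\Big),\qquad\Psi(\emptyset)=-\infty.$$
Note that $\log|\mathcal C|\le\Psi(\mathcal C)\le\log|\mathcal C|+2\sqrt n$.

**Lemma 4.3 (Adding one pair).** Fix $\tau>0$. Let $\mathcal C$ be a $\tau$-separated subset of the ball of radius $2$ with $\Psi(\mathcal C)\ge n^{2/3}$. There is a unit vector $\xi$, depending only on $\mathcal C$, with the following property. Let $1\le R\le L$ and $p\ge n^{-3}$, and let $A_\theta\subset[-R,R]^2$ be Borel sets of area at least $p$. For independent standard Gaussian vectors $x,y$, set
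$$\mathcal C'=\{\theta\in\mathcal C:(\langle x,\theta\rangle,\langle y,\theta\rangle)\in A_\theta\}.$$
Then, with probability at least $1-n^{-3}$,
$$\Psi(\mathcal C')\ge\Psi(\mathcal C)-\log(1/p)-C\big(R^2+\langle x,\xi\rangle^2+\langle y,\xi\rangle^2\big).$$

Adding constraints one at a time is a standard method for perceptron models; see [10]. The use of linear tilts to reduce correlations is in the spirit of [11].

**Proposition 4.4 (Upper bound).** Fix $\delta>0$ and let $d<n$. Let $F$ be an event on which $\|X\|,\|Y\|\le3\sqrt n$. Suppose that, for every unit $\theta$, we have $\mathbb P(F\mid X\theta,Y\theta)\le p$ whenever $|\langle x_i,\theta\rangle|,|\langle y_i,\theta\rangle|\le4L$ for all but at most $18n/L^2$ indices $i$. Then
$$\mathbb P(F,\ \mathrm{id}\in\overline{\mathcal M})\le p\,e^{\delta n}\,2^{d/2}\binom nd^{1/2}n^{-(1-\delta)(n-d)}+o(1/n!).$$

The proof uses the principle, familiar from Dorronsoro [12] and Jones [13], that a Lipschitz graph is nearly flat at most scales. The results of this section are proved in Appendix A.

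## 5 Conclusion

On Gaussian clouds, one slice recovers the optimal matching in dimension slightly below $n$. The deficit it tolerates is asymptotically $n/(2\log_2n)$, and in proportional dimension its accuracy follows a square-root law. Our proofs give no efficient method for finding the best direction. That question, and the extension to non-Gaussian samples, are left open.

## A Proofs related to Section 4

We use the following standard facts. For the first four, see [14, 15, 16].

* **(F1)** One has $\gamma(A)\,\gamma\{\operatorname{dist}(\cdot,A)\ge r\}\le e^{-r^2/4}$. A $K$-Lipschitz function deviates from its Gaussian mean by $r$ with probability at most $2e^{-r^2/(2K^2)}$.
* **(F2)** A standard Gaussian $j\times k$ matrix, $j\le k$, has $\mathbb E\sigma_{\min}\ge\sqrt k-\sqrt j$ and $\mathbb E\sigma_{\max}\le\sqrt k+\sqrt j$.
* **(F3)** (Sudakov–Fernique.) If $z_1,\dots,z_k$ are at mutual distance at least $\sqrt2\,r$ and $y\sim\gamma$, then $\mathbb E\max_i\langle z_i,y\rangle\ge(1-o(1))r\sqrt{2\log k}$ as $k\to\infty$.
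* **(F4)** (McDiarmid.) Suppose a function of $N$ independent variables changes by at most $K$ when one variable changes. It then deviates from its mean by $r$ with probability at most $2e^{-2r^2/(NK^2)}$.
* **(F5)** Suppose two independent samples from $\mu$ are within distance $\tau$ with probability at most $p\le1/2$. Then every set of full $\mu$-measure contains a $\tau$-separated set of size at least $1/(4p)$. To see this, sample $\lfloor1/p\rfloor$ points and delete one point from each close pair.

When we choose a finite family of vectors satisfying open conditions, we take the first such family with rational coordinates in a fixed enumeration. The choice is then measurable in the variables defining the conditions.

### A.1 Proof of Lemma 4.1

(a) If the identity is optimal, it is optimal on the complement of $B$. The latter event depends only on the pairs outside $B$ and has probability $1/(n-|B|)!$. Hence $\mathbb E_{\mathbb Q}f\le p\,n!/(n-|B|)!$.

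(b) W.h.p. $\|X\|_F^2=(1+o(1))nd$, and $|x_i-x_j|^2=(2+o(1))d$ for all $i\neq j$. Fix such an $X$. Each $\Gamma(\pi)$ is a centered Gaussian of variance $\|X\|_F^2$, so
$$\mathbb E[\max\Gamma\mid X]\le\|X\|_F\sqrt{2\log n!}.$$
Now match $y_1,y_2,\dots$ in turn to the best unused $x_i$. By (F3), this gives $\mathbb E[\max\Gamma\mid X]\ge(1-o(1))n\sqrt{2dL}$. Since $\max\Gamma$ is $\|X\|_F$-Lipschitz in $Y$, (F1) concludes.

(c) Since $\mathbb E[\max\Gamma\mid X]\ge0$ always, the preceding bound and exchangeability give $\mathbb E_{\mathbb Q}\langle x_i,y_i\rangle\ge(1-o(1))\sqrt{2dL}$. Put $\lambda=\sqrt{2L/d}$ and $V=\langle x_i,\xi\rangle^2+\langle y_i,\xi\rangle^2$. Given the other pairs,
$$\mathbb E\,e^{\lambda\langle x_i,y_i\rangle+V/4}=(1-\lambda^2)^{-(d-1)/2}(1/4-\lambda^2)^{-1/2}\le Cn.$$
By (a) and Jensen's inequality, $\lambda\mathbb E_{\mathbb Q}\langle x_i,y_i\rangle+\mathbb E_{\mathbb Q}V/4\le2L+C$. The first term is at least $(2-o(1))L$. ∎

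### A.2 A smooth zigzag

**Lemma A.1.** Let $0<b<\frac12\log2$. There are $c,\tau_0>0$ and a smooth periodic $g$, with $|g|\le1$ and $\sup|g'|<1$, such that the following holds. For standard normals $U,U'$ of correlation $q\in(-1,1)$, put $G=g(U)$, $G'=g(U')$ and
$$K(q)=\mathbb E\exp\Big(-\frac{q^2(G^2+G'^2)-2qGG'}{2(1-q^2)}\Big).$$
Then $K(q)\le e^{-cq^2}$ for all $q$, and $K(q)\le e^{-b}$ for $q\ge1-\tau_0$.

*Proof.* Round the corners of a triangle wave with slopes close to $\pm1$. This gives a smooth odd function $\psi$ of least period $P$ with $|\psi|\le1$ and $\sup|\psi'|<1$, for which the mean of $(1+\psi'^2)^{-1/2}$ over a period is less than $e^{-b}$. Take $g(u)=h\psi(u/h)$, with $h$ a small constant.

Since $g$ is odd, $K$ is even. For $q\ge0$,
$$K(q)=\mathbb E\exp\Big(-\frac{q^2(G-G')^2}{2(1-q^2)}+\frac{qGG'}{1+q}\Big),\qquad \frac{qGG'}{1+q}\le\frac{h^2}2.\tag{4}$$

*Large correlations.* Let $q\ge1/2$. Write $U,U'=V\pm W$ with $V,W$ independent. The density of $V/h$ modulo $P$ is bounded below, uniformly in $h\le1$. Also
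$$\int_0^P|\psi(v+w)-\psi(v)|^2dv\ge c\operatorname{dist}(w,P\mathbb Z)^2,$$
because the left side vanishes only on $P\mathbb Z$, and there to exactly second order.

On the event $|W|\le\sqrt{1-q}$, the variable $D=(G-G')^2/(1-q)$ is at most $4$. The density of $W$ on that interval is at least $c/\sqrt{1-q}$. It follows that
$$\mathbb E\min(D,1)\ge c\min\big(1,h^2/(1-q)\big).$$
By (4), $K(q)\le e^{h^2/2}\big(1-c_1\min(1,h^2/(1-q))\big)$, with $c_1\in(0,1/2]$ independent of $h$. Set $q_0=1-c_1$. If $h^2\le c_1$, then $K(q)\le e^{-h^2/2}$ for all $q\ge q_0$.

*Small correlations.* For $0\le q\le q_0$, Taylor expansion gives
$$K(q)=1-\frac{q^2\,\mathbb EG^2-q\,\mathbb EGG'}{1-q^2}+O(q^2h^4).$$
Here $\mathbb EG^2\ge ch^2$. The Hermite expansion of $\mathbb EGG'$ is a power series in $q$ with nonnegative coefficients and no constant term. It is therefore at most $q/q_0$ times its value at $q_0$. That value is $o(h^2)$ as $h\to0$, because $(U/h,U'/h)$ equidistributes modulo $P$. Hence $K(q)\le1-ch^2q^2$ for small $h$.

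*The limit $q\to1$.* For fixed $h$, the variable $(G-G')/\sqrt{1-q^2}$ converges in law to $g'(U)Z$, where $Z$ is an independent standard normal. By (4),
$$\limsup_{q\to1}K(q)\le e^{h^2/2}\,\mathbb E\big(1+\psi'(U/h)^2\big)^{-1/2}.$$
This is less than $e^{-b}$ for small $h$. ∎

### A.3 Proof of Proposition 4.2

Apply Lemma A.1 with some $b'\in(b,\frac12\log2)$. We use the first $m+\ell$ coordinates, called *main*, and the next $\ell$, called *spare*. Let $S,T$ be the matrices of main coordinates of $(s_i)_{i\le m}$ and $(t_i)_{i\le m}$. Let $S',T'$ be the matrices of spare coordinates. The first $m+2\ell$ columns of $X$ and of $Y$ have norm at most $3\sqrt n$ w.h.p., and this event is invariant under relabeling. So all four matrices have norm $O(\sqrt n)$ w.h.p. under both laws.

**Step 1: approximate solutions.** Let $\varphi_\eta$ be the $\mathcal N(0,\eta^2)$ density. For unit $\theta\in\mathbb R^{m+\ell}$, put
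$$w(\theta)=\prod_{i\le m}\frac{\varphi_\eta\big(t_i(\theta)-g(s_i(\theta))\big)}{\varphi_{\sqrt{1+\eta^2}}\big(g(s_i(\theta))\big)},\qquad\text{so that }\mathbb Ew(\theta)=1.$$
Let $q=\langle\theta,\theta'\rangle$. Integrating over $T$ gives
$$\mathbb E\,w(\theta)w(\theta')=(1-q^2)^{-m/2}K_\eta(q)^m,$$
where, with $r=q/(1+\eta^2)$,
$$K_\eta(q)=\sqrt{\frac{1-q^2}{1-r^2}}\;\mathbb E\exp\Big(-\frac{r^2(G^2+G'^2)-2rGG'}{2(1+\eta^2)(1-r^2)}\Big).$$
We have $K_\eta\le e^{1/2}$, and $K_\eta\to K$ pointwise as $\eta\to0$. Under $\omega\otimes\omega$, the density of $q$ is at most $\sqrt n(1-q^2)^{m/2}$. Define
$$\Phi(q)=e^{cmq^2}+e^{b'm}\mathbf 1_{q\ge1-\tau_0},$$
$$\mathcal E=\iint w(\theta)w(\theta')\Phi(q)\,d\omega\,d\omega,\qquad Z=\int w(\theta)\mathbf 1_{|T\theta-g(S\theta)|\le1}\,d\omega.$$
Choose $\eta$ small enough, depending on $n$. Then $\mathbb EZ\ge3/4$. By Lemma A.1 and dominated convergence, $\mathbb EZ^2\le\mathbb E\mathcal E\le5\sqrt n$. The Paley–Zygmund and Markov inequalities give
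$$\mathbb P(Z\ge1/2,\ \mathcal E\le n^2)\ge1/n.$$

On this event there is a probability measure $\mu$ on unit vectors with $|T\theta-g(S\theta)|\le1$ such that $\iint\Phi\,d\mu\,d\mu\le4n^2$. Let $\Sigma=\int\theta\theta^\top d\mu$. Using Jensen's inequality for the first bound,
$$\|\Sigma\|_F^2=\iint q^2\,d\mu\,d\mu\le CL/n,\qquad(\mu\otimes\mu)(q\ge1-\tau_0)\le4n^2e^{-b'm}.$$

By (F1), outside an event of probability $ne^{-nL^2/4}=o(1/n!)$, the stacked matrix $(S;T)$ differs from one in this event by a matrix $A$ with $\|A\|_F\le\sqrt nL$. The corresponding $\mu$ satisfies
$$\int|A\theta|^2d\mu\le\|A\|_F^2\,\|\Sigma\|_F\le C\sqrt n\,L^{5/2}.$$
So for the actual matrices, $|T\theta-g(S\theta)|<n^{1/3}$ on a set of $\mu$-measure at least $1/2$. Apply (F5) to $\mu$ conditioned on this set. We obtain a $\sqrt{\tau_0}$-separated set $\mathcal C_0$ of at least $e^{bm}$ vectors with
$$\tfrac12<|\theta|<\tfrac32,\qquad|T\theta-g(S\theta)|<n^{1/3}.$$
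We choose $\mathcal C_0$ as a function of $(S,T)$.

**Step 2: few small singular values.** Let $\mathcal D$ be the set of diagonal $m\times m$ matrices with entries in $[-1,1]\cap n^{-1}\mathbb Z$. Put $M_D=T-DS$ and $M'_D=T'-DS'$. Each $M_D$ is a standard Gaussian matrix with rows multiplied by factors in $[1,\sqrt2]$.

Let $\sigma=\sqrt n/L^3$. By (F1) and (F2), $\sigma_{\min}(M_D)\ge2\sigma$ with probability at least $1/2$. Use (F1) again, with a union bound over $\mathcal D$. Outside probability $o(1/n!)$, every $M_D$ is within Frobenius distance $\sqrt{2n}\,L$ of a matrix with $\sigma_{\min}\ge2\sigma$.

Let $W_D$ be the span of the left singular vectors of $M_D$ with singular values below $\sigma$. The transposed perturbation sends each unit vector of $W_D$ to a vector of norm at least $\sigma$. Hence $\dim W_D\le2nL^2/\sigma^2=2L^8$. Fix a $1/n$-net $\mathcal N_D$ of the unit sphere of $W_D$, of size $e^{O(L^9)}$ and depending only on $(S,T)$.

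Since $\mathbb Q\le n!\,\mathbb P$, Steps 1 and 2 also succeed w.h.p. under $\mathbb Q$.

**Step 3: the spare coordinates remove the small singular values.** For $\theta\in\mathcal C_0$, round $\operatorname{diag}g'(S\theta)$ to $\mathcal D$. Let $\mathcal D_\theta$ consist of the members of $\mathcal D$ that differ from this rounding in at most $n^{7/8}$ entries. Call $\theta$ *bad* if
$$|M_D'^\top w|\le\sqrt n/L^4\quad\text{for some }D\in\mathcal D_\theta,\ w\in\mathcal N_D.\tag{5}$$
For each $\theta$ there are $e^{o(\ell)}$ candidate pairs $(D,w)$.

Split $\{1,\dots,m\}$ into $\lceil L^4\rceil$ blocks of size at most $n/L^4+1$. Assign to each $w$ a block $B$ with $|w_B|\ge1/(2L^2)$. Condition on everything except the spare coordinates of the pairs in $B$. Then $M_D'^\top w$ is Gaussian in $\mathbb R^\ell$ with covariance at least $|w_B|^2I$. Bounding its density, the inequality in (5) has conditional probability at most $(C/L)^\ell\le e^{-\ell}$.

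Let $f_B$ be the number of triples $(\theta,D,w)$ assigned to $B$ that satisfy this inequality, divided by $|\mathcal C_0|$. Set $f_B=0$ if Step 1 or 2 fails. Since $n^{|B|}=e^{o(\ell)}$, Lemma 4.1(a) shows that $f_B$ has mean at most $e^{-\ell+o(\ell)}$ under both laws. The proportion of bad vectors is at most $\sum_Bf_B$, so w.h.p. it is at most $1/2$. Step 1 gave an exponential margin in the size of $\mathcal C_0$, so we may require $|\mathcal C_0|\ge2e^{bm}$ there. Discard the bad vectors.

For a remaining $\theta$, any $D\in\mathcal D_\theta$ and any unit $w\in\mathbb R^m$, we claim
$$\big|[M_D,M_D']^\top w\big|\ge\sqrt n/L^8.\tag{6}$$
If $\operatorname{dist}(w,W_D)\ge L^{-5}$, this follows from $|M_D^\top w|\ge\sigma L^{-5}$. Otherwise $w$ is within $3L^{-5}$ of $\mathcal N_D$, and $|M_D'^\top w|\ge\sqrt n(L^{-4}-CL^{-5})$.

**Step 4: exact solutions.** On $\mathbb R^{m+2\ell}$, define $H(z)=(t_i(z)-g(s_i(z)))_{i\le m}$. Let $\theta$ be a remaining vector and $|z-\theta|\le n^{-1/7}$. All but $O(n^{6/7})$ indices satisfy $|s_i(z-\theta)|\le n^{-1/14}$. Since $g''$ is bounded, the Jacobian of $H$ at $z$ is within operator distance $O(n^{1/2-1/14})$ of $[M_D,M_D']$ for some $D\in\mathcal D_\theta$. By (6), its least singular value is at least $2\sigma_0$, where $\sigma_0=\sqrt n/(4L^8)$.

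Minimize $|H(z)|+\sigma_0|z-\theta|$ over this ball. A minimizer satisfies $|z-\theta|\le n^{1/3}/\sigma_0<n^{-1/7}$, so it is interior. If $H(z)\ne0$, the gradient of $|H|$ has norm at least $2\sigma_0$, which contradicts minimality. Hence $H(z)=0$.

**Step 5: ties.** Fix $i\ne j$. For $z\ne0$, the map $(H(z),s_i(z)-s_j(z))$ is a submersion as a function of the data. The parametric transversality theorem [17] says that a regular value of a smooth family of maps is a regular value of almost every member. So, almost surely, $0$ is a regular value of this map as a function of $z\ne0$. The tie $s_i(z)=s_j(z)$ therefore has codimension one in the manifold $\{H=0\}$ near each of our solutions. An arbitrarily small move within this manifold removes all ties. The proposition follows with $\tau=\sqrt{\tau_0}/2$. ∎

### A.4 Proof of Lemma 4.3

**A spread measure.** Let $\lambda=\sqrt n$, and let $v$ attain the maximum in $\Psi=\Psi(\mathcal C)$. Then
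$$\mu(\theta)=\exp\big(\lambda\langle v,\theta\rangle-\lambda|v|^2/2-\Psi\big)$$
is a probability on $\mathcal C$ with atoms at most $e^{2\lambda-\Psi}=o(1)$. Also $\Psi(\mathcal C')\ge\Psi+\log\mu(\mathcal C')$.

Comparing $v$ with $v+w$ gives $\int e^{\lambda\langle w,\theta-v\rangle}d\mu\le e^{\lambda|w|^2/2}$. So for every unit $u$,
$$\mu\{|\langle\theta-v,u\rangle|\ge r\}\le2e^{-\lambda r^2/2}.\tag{7}$$
Let $\xi=v/|v|$, or any unit vector if $v=0$. Let $\theta^\perp$ be the projection of $\theta$ onto $\xi^\perp$. At most one point of $\mathcal C$ is within $\tau/2$ of $v$. With (7) for $u=\xi$, this gives $\mu\{|\theta^\perp|\ge\tau/4\}\ge1/2$.

Let $\mu_0$ be $\mu$ conditioned on this set, and put $e_\theta=\theta^\perp/|\theta^\perp|$. Since $\langle e_\theta,e_{\theta'}\rangle=\langle\theta-v,e_{\theta'}\rangle/|\theta^\perp|$, (7) gives
$$(\mu_0\otimes\mu_0)\{|\langle e_\theta,e_{\theta'}\rangle|>n^{-1/5}\}\le4e^{-cn^{1/10}}.\tag{8}$$

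**Survival probabilities.** Condition on $\zeta=(\langle x,\xi\rangle,\langle y,\xi\rangle)$. We may assume $|\zeta|\le L$, which fails with probability $e^{-L^2/2}$. The vector $Z_\theta=(\langle x,e_\theta\rangle,\langle y,e_\theta\rangle)$ is still standard Gaussian, and $\theta\in\mathcal C'$ exactly when
$$Z_\theta\in B_\theta:=(A_\theta-\langle\theta,\xi\rangle\zeta)/|\theta^\perp|.$$
This set has area at least $p/4$ and lies in the ball of radius $C(R+|\zeta|)\le CL$ about the origin. Thus $\gamma(B_\theta)\ge p\,e^{-C(R^2+|\zeta|^2)}$.

Put $f_\theta=\mathbf 1_{B_\theta}/\gamma(B_\theta)\le e^{CL^2}$ and $F=\int f_\theta(Z_\theta)\,d\mu_0$. If $F\ge1/2$, then $\mu(\mathcal C')\ge\frac14\min_\theta\gamma(B_\theta)$, which is the desired bound.

**A moment bound.** Take $\theta_1,\dots,\theta_{40}$ whose correlations $q_{jk}=\langle e_{\theta_j},e_{\theta_k}\rangle$, $j\neq k$, are at most $n^{-1/5}$ in absolute value. Consider the joint density of $(Z_{\theta_j})_j$ relative to $\gamma^{\otimes40}$, and expand it to degree $19$ in the $q_{jk}$.

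Differentiating the Gaussian density in $q_{jk}$ amounts to applying $\nabla_{z_j}\!\cdot\nabla_{z_k}$. So each Taylor term involves at most $38$ of the variables $z_j$. It therefore integrates to zero against $\prod_j(f_{\theta_j}(z_j)-1)\,d\gamma^{\otimes40}$.

The remainder is at most $Cn^{-4}(1+|z|)^{40}e^{Cn^{-1/5}|z|^2}$. Each $f_\theta\gamma$ is a probability measure supported in the ball of radius $CL$. Bounding $|f_\theta-1|\le f_\theta+1$ gives
$$\Big|\mathbb E\prod_j\big(f_{\theta_j}(Z_{\theta_j})-1\big)\Big|\le Cn^{-4}L^{40}.$$
By (8), the other tuples contribute at most $e^{CL^2-cn^{1/10}}$ to $\mathbb E(F-1)^{40}$. Hence $\mathbb P(F<1/2)\le Cn^{-4}L^{40}$. ∎

### A.5 Proof of Proposition 4.4

We choose constants in the following order: $\beta\in(0,1/10)$ small, then $K$ large, then $R$ large. Here $S,T$ are the full $n\times d$ matrices with rows $s_i,t_i$.

**Step 1: a flat scale.** Let $g$ be $1$-Lipschitz. We construct a scale $\epsilon\in[n^{-1+2\beta},n^{-1+3\beta}]$ and a set $B\subset\mathbb R$ with two properties.

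* The set $B$ has probability at most $C/R$ under every centered normal law of variance in $[1/2,2]$, with $C$ absolute.
* Every $u\in\mathbb R$ either satisfies $[u-R\epsilon,u+R\epsilon]\subset B$ or is *flat*. Flat means that, for some $a\in[-1,1]$,
$$|g(u+z)-g(u)-az|\le\epsilon/R\qquad(|z|\le R\epsilon).$$

Let $g_j$ interpolate $g$ linearly on $2^{-j}\mathbb Z$. The weight $\varpi(u)=e^{-|\lfloor u\rfloor|}$ dominates the above normal densities up to a constant. The increments $g'_{j+1}-g_j'$, $j\ge0$, are orthogonal in $L^2(\varpi)$, and $|g_j'|\le1$.

Fix $k$ with $2^{-k}\le1/(4R^3)$. The allowed range contains at least $cL$ disjoint blocks of $k$ scales. So some $j$ has $\epsilon:=2^{-j}/R^2$ in that range and $\|g'_{j+k}-g'_j\|_{L^2(\varpi)}=o(1)$, uniformly in $g$.

Call a cell of $2^{-j}\mathbb Z$ *rough* if the mean of $|g'_{j+k}-g'_j|$ on it exceeds $1/(4R^3)$. The rough cells have $\varpi$-measure $o(1)$. On the other cells,
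$$|g-g_j|\le2^{-j}\big(2^{-k}+1/(4R^3)\big)\le\epsilon/(2R).$$
Let $B$ be the $2R\epsilon$-neighborhood of the rough cells and of $2^{-j}\mathbb Z$. Both properties follow.

**Step 2: determinants.** For a standard Gaussian $n\times d$ matrix $N$, expanding in principal minors gives
$$\mathbb E\det(N^\top N+\beta nI)=\sum_{j=0}^d\binom dj(\beta n)^j\frac{n!}{(n-d+j)!}\le\frac{n!}{(n-d)!}\,e^{2\sqrt\beta\,n}.$$
The logarithm of this determinant is $\beta^{-1/2}$-Lipschitz in $N$.

Let $D$ be diagonal with entries in $[-1,1]\cap n^{-1}\mathbb Z$, and put $M_D=T-DS$. Then $M_D^\top M_D\preceq2N^\top N$ for a standard Gaussian $N$. By (F1) and a union bound, outside probability $o(1/n!)$, all such $D$ satisfy
$$\det(M_D^\top M_D+\beta nI)\le\Delta:=2^d\frac{n!}{(n-d)!}\,e^{3\sqrt\beta\,n}.\tag{9}$$

**Step 3: a counting integral.** Consider the $1$-Lipschitz functions with values in $[-L,L]$ that are constant on each side of $[-L,L]$. They admit a net $\mathcal G$ of uniform precision $n^{-1+\beta}$ and size $\exp(O(Ln^{1-\beta}))=e^{o(n)}$. Each $g\in\mathcal G$ comes with its $\epsilon$ and $B$. Define
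$$\mathcal Z=\sum_{g\in\mathcal G}\sum_I\epsilon^{-d}\int\exp\Big(\sum_{i\in I}\Big[K\mathbf 1_B(s_i(\theta))-\frac{(t_i(\theta)-g(s_i(\theta)))^2}{2\epsilon^2}\Big]\Big)\,d\theta.$$
Here $I$ ranges over the $e^{o(n)}$ sets omitting at most $18n/L^2$ indices. The integral is over those $\theta\in\mathbb R^d$ with $\big||\theta|-1\big|\le n^{-1/2}$ and $|s_i(\theta)|,|t_i(\theta)|\le2L$ for all $i\in I$.

The hypothesis on $F$ applies to $\theta/|\theta|$ on this domain. Integrating over $t_i(\theta)$ gives a factor at most $\epsilon/|\theta|$. So, with $v_d$ the volume of the unit ball,
$$\mathbb E[\mathcal Z\mathbf 1_F]\le p\,e^{o(n)}\,v_d\,n^{-(1-3\beta)(n-d)}(1+Ce^K/R)^n.\tag{10}$$

**Step 4: one solution makes the integral large.** Assume $F$ and (9), and let a unit vector $\theta_0$ witness $\mathrm{id}\in\overline{\mathcal M}$. Let $I=\{i:|s_i(\theta_0)|,|t_i(\theta_0)|\le L\}$. This set omits at most $18n/L^2$ indices. Some $g\in\mathcal G$ satisfies $|t_i(\theta_0)-g(s_i(\theta_0))|\le n^{-1+\beta}$ on $I$.

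If $i\in I$ and $s_i(\theta_0)$ is flat, let $D_{ii}$ be its slope rounded to $n^{-1}\mathbb Z$. Otherwise let $D_{ii}=0$. Let $n_1$ be the number of non-flat indices in $I$. Draw
$$z\sim\mathcal N\big(0,\epsilon^2(M_D^\top M_D+\beta nI)^{-1}\big).$$
Each $s_i(z)$ has variance at most $C\epsilon^2/\beta$. For $i\in I$, write
$$t_i(\theta_0+z)-g(s_i(\theta_0+z))=(M_Dz)_i+e_i.$$
Then $\mathbb Ee_i^2\le C\epsilon^2/\beta$ for every $i\in I$. For flat indices, splitting according to whether $|s_i(z)|\le R\epsilon$ gives $\mathbb Ee_i^2\le C\epsilon^2/(\beta R)^2$. These constants $C$ are absolute.

By Markov's inequality, the following hold together with probability at least $1/2$:

* $|z|\le n^{-1/2}$, so that $\theta_0+z$ is in the domain of integration;
* $|M_Dz|^2\le10\epsilon^2n$;
* $|e|^2\le C\epsilon^2\big(n_1/\beta+n/(\beta R)^2\big)$;
* at least $n_1/2$ non-flat indices have $s_i(\theta_0+z)\in B$.

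Use $(u+e)^2\le(1+\beta)u^2+2e^2/\beta$. For such $z$, the exponent in $\mathcal Z$ is at least
$$-\frac{|M_Dz|^2}{2\epsilon^2}-5\beta n-\frac{Cn_1}{\beta^2}-\frac{Cn}{\beta^3R^2}+\frac{Kn_1}2\ \ge\ -\frac{|M_Dz|^2}{2\epsilon^2}-6\beta n.$$
The density of $z$ is at most $(2\pi\epsilon^2)^{-d/2}\Delta^{1/2}e^{-|M_Dz|^2/(2\epsilon^2)}$. Therefore
$$\mathcal Z\ge\tfrac12(2\pi)^{d/2}\Delta^{-1/2}e^{-6\beta n}.$$
Compare this with (10), using Markov's inequality and $v_d\sqrt{d!}\le Cd^{1/4}(2\pi)^{d/2}$. For $\beta$ small and $R$ large, the proposition follows. ∎

## B Proofs related to Section 3

### B.1 Proof of exactness (Theorem 3.1, part 1)

Since $\mathbb E|\mathcal M|/n!=\mathbb P(\mathrm{id}\in\mathcal M)$, it suffices to show that $\mathrm{id}\in\mathcal M$ w.h.p. under both $\mathbb P$ and $\mathbb Q$.

Put $\kappa=\frac{1-\varepsilon}2\log2$ and fix $b\in(\kappa,\frac12\log2)$. Apply Proposition 4.2 with $m=\lceil n-\kappa n/L\rceil-2\ell$. Let $a=\sup|g'|$ and $\eta=(1-a)/(8n)$. W.h.p. there is a $\tau$-separated set $\mathcal C_m$ of at least $e^{bm}$ vectors of norm less than $2$ that satisfy, on the first $m$ indices, both (3) and $|t_i(\theta)-g(s_i(\theta))|<\eta$. These conditions are open, so we choose $\mathcal C_m$ as a function of the first $m$ pairs.

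For $i=m+1,\dots,n$, let $\mathcal C_i$ consist of those $\theta\in\mathcal C_{i-1}$ for which $(s_i(\theta),t_i(\theta))$ lies in
$$A_\theta=\Big\{(s,t):\ |s|\le1,\ \ \min_{j<i}|s-s_j(\theta)|>\tfrac1{4n},\ \ |t-g(s)|<\eta\Big\}.$$
This set has area at least $3\eta$. Condition (3) is preserved, because for $j<i$,
$$|t_i(\theta)-t_j(\theta)|<a|s_i(\theta)-s_j(\theta)|+2\eta<|s_i(\theta)-s_j(\theta)|.$$

Apply Lemma 4.3 to $(s_i,t_i)$ as long as $\Psi(\mathcal C_{i-1})\ge n^{2/3}$, and call its unit vector $\xi_i$. By Lemma 4.1(a), each application fails with probability at most $n^{-2}$ under either law. So w.h.p. none fails.

The vector $\xi_i$ depends only on earlier pairs, and
$$s_i(\xi_i)^2+t_i(\xi_i)^2=\langle x_i,\xi_i\rangle^2+\langle y_i,\xi_i\rangle^2.$$
Each such term has mean $o(L)$ under both laws, by Lemma 4.1(c). There are $O(n/L)$ of them, so their sum is $o(n)$ w.h.p. By induction, at every step
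$$\Psi(\mathcal C_i)\ge bm-(n-m)(L+C)-o(n)=(b-\kappa-o(1))n.$$
The procedure thus reaches $i=n$, and $\mathcal C_n\ne\emptyset$. ∎

### B.2 Proof of non-exactness (Theorem 3.1, part 2)

Let $k=n-d\ge\frac{(1+\varepsilon)\log2}2\cdot\frac nL$. Then $\binom nd\le(CL)^k$. For small $\delta$,
$$e^{\delta n}\,2^{d/2}\binom nd^{1/2}n^{-(1-\delta)k}\le e^{-cn}.\tag{11}$$
Proposition 4.4 with $p=1$ and $F=\{\|X\|,\|Y\|\le3\sqrt n\}$ gives $\mathbb E|\overline{\mathcal M}|/n!\to0$. It remains to treat $\pi^*$.

**The case $d\ge n^{1/3}$.** Let $F_0$ be the event that $\|X\|,\|Y\|\le3\sqrt n$, that $|x_i|^2\le2d$ for all $i$, and that $|x_i-x_j|^2\ge d$ for all $i\neq j$. It holds w.h.p. under $\mathbb Q$. We check that $F=F_0\cap\{\pi^*=\mathrm{id}\}$ satisfies the hypothesis of Proposition 4.4 with $p=e^{o(n)}/n!$. Together with (11), this gives $\mathbb Q(\mathrm{id}\in\overline{\mathcal M})\to0$.

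Fix a unit $\theta$, and condition on $X$ and $Y\theta$. Let $I$ be the set of indices whose two projections are at most $4L$ in absolute value, and assume $|I|\ge n-18n/L^2$. Let $\perp$ denote projection onto $\theta^\perp$. On $F$, a permutation $\pi$ of $I$ that moves $j$ indices satisfies
$$\sum_{i\in I}\langle x_i^\perp-x_{\pi(i)}^\perp,y_i^\perp\rangle\ge-32L^2j,$$
$$\sum_{i\in I}\langle x_i^\perp-x_{\pi(i)}^\perp,x_i^\perp\rangle=\frac12\sum_{i\in I}|x_i^\perp-x_{\pi(i)}^\perp|^2\ge\frac{dj}4.$$
So the identity is optimal for the pairs $(x_i^\perp,\,y_i^\perp+\lambda x_i^\perp)_{i\in I}$, where $\lambda=128L^2/d$.

By exchangeability, the set $A$ of families $(y_i^\perp)_{i\in I}$ for which the identity is optimal has Gaussian measure $1/|I|!$. We have shown that $F$ forces this family into a translate $A+h$, with $|h|^2\le2nd\lambda^2=O(nL^4/d)$. Hölder's inequality gives
$$\gamma(A+h)\le\gamma(A)^{1-r}e^{|h|^2/(2r)}\qquad(0<r<1).$$
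For $r=L^{-2}$, the right side is $e^{o(n)}/n!$, as required.

**The case $2\le d<n^{1/3}$.** Match the clouds optimally using only their first two coordinates. The two planar empirical measures converge in $W_2$ to the same Gaussian, so these coordinates contribute $(2-o(1))n$ to $\Gamma$. The other coordinates contribute a centered variable of variance at most $nd$. Hence $\Gamma(\pi^*)\ge(2-o(1))n$ w.h.p.

Let $\pi\in\overline{\mathcal M}$, and fix orderings of the two clouds that realize it. The directions that weakly induce these orderings form a nonzero polyhedral cone. The cone is pointed, since the differences $x_i-x_j$ span $\mathbb R^d$. It therefore has an extreme ray, spanned by a unit vector $\theta$ orthogonal to $d-1$ independent differences of the form $x_i-x_j$ or $y_i-y_j$.

There are at most $2n^{2d}$ choices of these differences and of the sign of $\theta$. Fix one. It involves at most $2d$ points, and almost surely no other point takes part in a tie. So it yields at most $((2d)!)^2$ matchings.

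Condition on $X$, on the involved $y_j$, and on $Y\theta$. For each of these matchings, $\Gamma(\pi)$ is the sum of three terms.

* The component along $\theta$ is at most $\|X\|\|Y\|$, which is $(1+o(1))n$ w.h.p.
* The orthogonal components of the involved $y_j$ contribute at most $2d\max_{i,j}|x_i||y_j|$, which is $o(n)$ w.h.p.
* The rest is a centered Gaussian of variance at most $\|X\|_F^2$.

A union bound over the $e^{O(dL)}$ possibilities bounds the last term by $O(d\sqrt{nL})=o(n)$. Thus $\max_{\overline{\mathcal M}}\Gamma\le(1+o(1))n<\Gamma(\pi^*)$ w.h.p. ∎

### B.3 Proof of the square-root law (Theorem 3.2)

For fixed $\theta$, the matching $\pi_\theta$ depends only on $(X\theta,Y\theta)$. Hence $\mathbb E|\Gamma(\pi_\theta)|\le n+\sqrt{nd}=O(n)$. By (2) and Lemma 4.1(b), the denominator is as claimed. It remains to show that the maxima of $\Gamma$ over $\mathcal M$ and over $\overline{\mathcal M}$ are both $(1+o(1))n\sqrt{2\alpha dL}$ w.h.p.

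#### Upper bound

For $\alpha=1$, use Lemma 4.1(b). Otherwise fix $\beta>\alpha$ and a small $\delta>0$. Let $F$ be the event that
$$\|X\|,\|Y\|\le3\sqrt n,\qquad\|X\|_F^2\le(1+\delta)nd,\qquad\Gamma(\mathrm{id})\ge n\sqrt{2\beta dL}.$$
On $F$, the component of $\Gamma(\mathrm{id})$ along a unit $\theta$ is at most $9n$. Given $(X,Y\theta)$, the rest is a centered Gaussian of variance at most $\|X\|_F^2$. So Proposition 4.4 applies with $p=n^{-(\beta/(1+\delta)-o(1))n}$, and
$$n!\,\mathbb P(F,\ \mathrm{id}\in\overline{\mathcal M})\le n^{\left(1-(1-\delta)(1-\alpha)-\beta/(1+\delta)+o(1)\right)n}+o(1)\to0.$$
A union bound over permutations concludes.

#### Lower bound

Fix $\beta\in(0,\alpha)$ and set
$$a=\sqrt{2\beta L},\qquad p=\gamma([a,\infty))=n^{-\beta}L^{O(1)},\qquad c_0=\min\Big(\frac1{100},\frac{1-\beta}3\Big),$$
$$r=\lceil n/L^2\rceil,\qquad N=n-r,\qquad R=3\sqrt{\log L},\qquad\eta=\frac1{nL^4}.$$
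We look for a direction along which most $y_j$ fall next to an $x_i$ with $\langle y_j,e_i\rangle\ge a$, where $e_i=x_i/|x_i|$. The last $r$ points of each cloud are kept in reserve to correct the ranks.

**Step 1: regular directions.** Cut $[-R,R]$ into $\lceil n^{1/10}\rceil$ equal *windows*. For unit $\theta$ and $i\le N$, put $u_i=\langle x_i,\theta\rangle$ and $J_i=[u_i,u_i+\eta]$. Call $i$ *usable* if $|u_i|\le R$ and $|u_i-u_j|>3\eta$ for all other $j\le N$. Call $\theta$ *regular* if all $|u_i|\le L$ and each window $Q$ contains at least $(1-L^{-3})N\gamma(Q)$ usable $u_i$.

For fixed $\theta$, the usable count in $Q$ has mean at least $(1-6L^{-4})N\gamma(Q)$. It changes by at most $5$ when one point moves. By (F4), $\theta$ is regular w.h.p.

Consequently, w.h.p. the regular directions have $\omega$-measure at least $1/2$. Also w.h.p., for all $i\ne j$ and all unit $u$,
$$|x_i|^2=(1+o(1))d,\qquad|\langle e_i,e_j\rangle|\le n^{-1/3},\qquad\sum_{i\le N}\langle e_i,u\rangle^2\le C.\tag{12}$$
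Fix $x_1,\dots,x_N$ with these properties.

**Step 2: weighted states.** A *state* at time $j$ is a regular $\theta$ together with labels $l_1,\dots,l_j\in\{0,\dots,N\}$, the nonzero labels being distinct. Label $l_j=i\ne0$ assigns $y_j$ to $x_i$, and label $0$ leaves it unassigned. Let $n_Q$ count the usable indices in $Q$ that are not yet labels. Call $Q$ *open* if $n_Q\ge L^{-3}N\gamma(Q)$.

For the next point $y$, give label $0$ the weight
$$f_0(y)=1-(1-L^{-3})\mathbf 1\{\langle y,\theta\rangle\text{ is in an open window}\}.$$
Give each unused usable $i$ in an open window $Q$ the weight
$$f_i(y)=(1-L^{-3})\frac{\gamma(Q)}{n_Q}\cdot\frac{\mathbf 1\{\langle y,\theta\rangle\in J_i\}}{\gamma(J_i)}\cdot\frac{\mathbf 1\{\langle y,e_i\rangle\ge a\}}p.$$
Other labels get weight $0$. Since the intervals $J_i$ of usable indices are disjoint, the sum $f=\sum_lf_l$ satisfies $L^{-3}\le f\le L^{O(1)}/p$.

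Let $\nu_0$ be the uniform probability on regular directions. Obtain $\nu_j$ from $\nu_{j-1}$ by extending each state with each label $l$ and multiplying its mass by $f_l(y_j)$. Let $Z_j$ be the total mass of $\nu_j$.

Let $\bar f$ be $f$ with the last factor of each $f_i$, $i\neq0$, removed. It is a function of $\langle y,\theta\rangle$, and $\bar f\gamma$ is the law of the output $v$ of the following *reference procedure*. Draw $V\sim\gamma$ and toss a coin with success probability $1-L^{-3}$. If the coin succeeds and $V$ is in an open window, choose an unused usable $i$ in that window uniformly, output label $i$, and draw $v$ from $\gamma$ conditioned on $J_i$. Otherwise output label $0$ and $v=V$. In all cases $|v-V|\le n^{-1/11}$.

**Step 3: one-step moments.** Let $f,f'$ belong to states with directions $\theta,\theta'$, and put $\rho=(1-\langle\theta,\theta'\rangle^2)^{1/2}$. We claim that, uniformly over the states,
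$$\mathbb Ef=1+O(n^{-1/4}),\tag{13}$$
$$\mathbb Eff'\le1+n^{-c_0}\qquad\text{if }\rho\ge n^{-c_0},\tag{14}$$
$$\mathbb Eff'\le L^{O(1)}\Big(1+n^\beta\min\big(1,\tfrac1{n\rho}\big)\Big)\qquad\text{always.}\tag{15}$$

Let $P$ be the projection onto a subspace of dimension at most two. Suppose $|Pe_i|,|Pe_k|\le\delta$ with $\delta\in[n^{-1/3},L^{-2}]$ and $i\ne k$. Given $Py$ with $|Py|\le L$, the pair $(\langle y,e_i\rangle,\langle y,e_k\rangle)$ has mean $O(\delta L)$ and covariance $I+O(\delta)$. Comparing densities on the ball of radius $L$ gives
$$\mathbb P(\langle y,e_i\rangle\ge a\mid Py)=p\,e^{O(\delta L^2)},\qquad\mathbb P(\langle y,e_i\rangle,\langle y,e_k\rangle\ge a\mid Py)=p^2e^{O(\delta L^2)}.\tag{16}$$
The event $|Py|>L$ has probability at most $e^{-L^2/2}$ and is negligible below.

Take $P$ onto $\mathbb R\theta$ and $\delta=n^{-1/3}$. Then $\mathbb Ef_l$ is $1+O(n^{-1/4})$ times the reference probability of label $l$. This proves (13).

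Next take $P$ onto $\operatorname{span}(\theta,\theta')$. We have
$$\sum_i\mathbb P\big(\langle y,\theta\rangle\in J_i,\ \langle y,\theta'\rangle\in J_i'\big)\le n\eta\min(1,\eta/\rho).\tag{17}$$
By (12), at most $CL^4$ indices have $|Pe_i|>L^{-2}$. Terms of $\mathbb Eff'$ involving one of them contribute at most $L^{O(1)}\eta/p\le1$. Bound the other terms by (16) with $\delta=L^{-2}$, using (17) for equal labels. This proves (15).

If $\rho\ge n^{-c_0}$, regularity gives $|Pe_i|\le CL/(\rho\sqrt n)\le n^{-1/3}$ for all $i$. Then (16) and (17) give
$$\mathbb Eff'\le(1+O(n^{-1/4}))\,\mathbb E\bar f\bar f'+L^{O(1)}n^{\beta-1}/\rho.$$
Let $M$ be the density of $(\langle y,\theta\rangle,\langle y,\theta'\rangle)$ relative to $\gamma\otimes\gamma$. Then $\mathbb E\bar f\bar f'=\mathbb EM(v,v')$, where $v,v'$ come from independent reference procedures. Since $|\nabla\log M(v,v')|\le C(|v|+|v'|)/\rho^2$,
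$$\mathbb EM(v,v')\le\mathbb E\Big[M(V,V')\,e^{Cn^{-1/11}(1+|V|+|V'|)/\rho^2}\Big]=1+O(n^{-1/11}/\rho^2).$$
This proves (14).

**Step 4: many separated states survive.** We have $(\nu_0\otimes\nu_0)(\rho\le t)\le C\sqrt n\,t^{d-3}$. Split the range $\rho\le n^{-c_0}$ into $\rho\le1/n$ and dyadic ranges $\rho\asymp n^{-u}$, with $c_0\le u\le1$. Iterating (15), the expected $\nu_j\otimes\nu_j$-mass of each range is at most
$$n^{(-\alpha u+(\beta-1+u)_++o(1))n},$$
with $u=1$ for the first range. The function $-\alpha u+(\beta-1+u)_+$ is convex and is negative at $u=c_0$ and at $u=1$. Use (14) for $n^{-c_0}\le\rho\le1/2$. Markov's inequality then shows that w.h.p.
$$(\nu_j\otimes\nu_j)(\rho\le n^{-c_0})\le e^{-3n}\ \text{ for all }j\le N,\qquad(\nu_N\otimes\nu_N)(\rho\le\tfrac12)\le e^{-cn}.\tag{18}$$

Suppose that $Z_j\ge e^{-n}$ and that the first bound in (18) holds at time $j$. By (13) and (14), the ratio $F_j=Z_{j+1}/Z_j$ satisfies $\mathbb E[(F_j-1)^2\mid y_1,\dots,y_j]\le Cn^{-c_0}$. Also $F_j\ge L^{-3}$, so $(\log F_j)_-\le L^3|F_j-1|$. The sum of $(\log F_j)_-$ over such times has mean at most $CL^3n^{1-c_0/2}$. By Markov's inequality and induction, w.h.p.
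$$Z_j\ge\exp(-n^{1-c_0/3})\qquad\text{for all }j\le N.\tag{19}$$

Now run the reference procedure for $N$ steps from a regular $\theta$. Let $H_Q$ count the draws $V$ in $Q$. A window closes only after $(1-2L^{-3})N\gamma(Q)$ of its indices have been used. So the number of zero labels is at most
$$\#\{|V|>R\}+\#\{\text{failed coins}\}+\sum_Q\big(H_Q-(1-2L^{-3})N\gamma(Q)\big)_+.$$
This has mean $O(n/L^3)$. By (F4), it exceeds $r$ with probability at most $2e^{-cn/L^4}$. The expected $\nu_N$-mass of states with more than $r$ zero labels is larger by a factor at most $e^{O(n^{3/4})}$. By (19), this mass is $o(Z_N)$ w.h.p.

Normalize $\nu_N$ on the states with at most $r$ zero labels, and apply the sampling in (F5), using (18) and (19). We obtain a $\frac12$-separated set $\mathcal C$ of at least $e^{cn}$ directions, each carrying such a labeling. This set is independent of the reserve points. The direction marginal of $\nu_N$ is absolutely continuous, so we may assume that no $\theta\in\mathcal C$ has ties among the first $N$ points of either cloud.

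**Step 5: correcting the ranks.** Fix $\theta\in\mathcal C$, and call its assigned pairs *anchors*. The anchors appear in the same order in both projected clouds. They lie in $[-R-1,R+1]$ and are at least $2\eta$ apart in each cloud. They therefore cut the two lines into corresponding gaps.

Among the first $N$ points, each cloud has the same number $r'\le r$ of unassigned points. For each unassigned $x$, prescribe that one reserve $y$ fall in the corresponding gap, and conversely. Prescribe the leftmost gap for the remaining $r-r'$ reserve points of each cloud. If all prescriptions are met, corresponding gaps contain equally many points. Then $\pi_\theta$ matches every anchor pair.

The prescription for each reserve pair contains a rectangle in $[-R-2,R+2]^2$ of area at least $\eta^2\ge n^{-3}$. Apply Lemma 4.3 to the $r$ reserve pairs in turn. W.h.p. the total decrease of $\Psi$ is $O(rL)=o(n)$, so some $\theta\in\mathcal C$ meets all its prescriptions. Almost surely it has no ties, so $\pi_\theta\in\mathcal M$.

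Finally, $\max_{i,j}|\langle x_i,y_j\rangle|\le L\sqrt d$ w.h.p. Therefore
$$\Gamma(\pi_\theta)\ge(n-2r)\,a\min_{i\le N}|x_i|-2rL\sqrt d=(1-o(1))\,n\sqrt{2\beta dL}.$$
Since $\beta<\alpha$ was arbitrary, the theorem follows. ∎
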